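# A Short Proof of the Linear Programming Recovery Theorem for Separable Semidefinite Programs in Downlink Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns separable semidefinite programs (SDPs) with the sign pattern of downlink power minimization: positive definite costs, one coupling constraint per block, negative semidefinite cross terms, and positive right-hand sides. For a solvable primal-dual pair, Huang and Palomar showed that arbitrary nonzero null vectors of the optimal dual slack matrices give a rank-one optimum after rescaling by a linear program (LP) with a closed-form solution. They also proved versions for prescribed rank bounds and for individual shaping constraints, at most two groups of which are indefinite. We derive all these statements from one observation, applied once to the dual SDP and once to the LP: raising a variable can violate only its own constraint. The proof invokes no strong duality theorem and no theory of nonnegative matrices or M-matrices. Without shaping constraints it needs only compactness and linear algebra; with them it also uses a separating hyperplane and the intermediate value theorem. We further show that recovery from a primal solution remains valid when the dual optimum is not attained.**

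***Index Terms*—Downlink beamforming, linear programming, rank-one solution, separable SDP, shaping constraints.**

## I. Introduction

Downlink beamforming lets an antenna array serve several users in one frequency band. A standard design minimizes the transmitted power while guaranteeing each user a signal-to-interference-plus-noise ratio (SINR). This quadratic program is nonconvex, but its semidefinite programming (SDP) relaxation has a rank-one optimum in important cases.

In [1], Bengtsson and Ottersten established this for SINR constraints by Perron–Frobenius theory. Indefinite shaping constraints were added in [2], and a rank reduction method for separable SDPs was developed in [3]. Later work treats uncertain channels [5] and the coupling of quadratic programs whose relaxations are individually exact [6]. Rank reduction gives short proofs that *some* rank-one optimum exists; see, e.g., [6, Th. 4.4].

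In [4], Huang and Palomar proved more: *every* choice of null directions of the optimal dual slack matrices is optimal, with powers given by a linear program (LP) that reduces to an invertible linear system. This is [4, Th. 4.4], and its extensions to rank profiles and shaping constraints are [4, Ths. 4.5, 5.2, 5.4]. Their proof is the only one of the full statement known to us. It uses strong duality and complementarity for both the SDP and the LP, followed by a ratio argument and a perturbation argument. The LP part could be abbreviated by quoting the theory of M-matrices [8], but that moves the work into a citation.

In this paper, we prove all four theorems directly. The contributions are: i) one four-step argument that replaces the separate proofs, and obtains the zero duality gap as a conclusion; ii) the removal of dual solvability, a hypothesis that a single null-shaping constraint can violate.

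The devices we use are classical. Moving one coordinate to show that a constraint is active is familiar from least-element theory [9], [10] and from uplink–downlink duality [11]. For a square matrix, our Step 3 reproves a known property of M-matrices [8]. Step 1, needed only for equality constraints, adapts the truncation in [4, App. C]. The simplification comes from applying the one-coordinate move directly to the two *maximization* problems in [4], after which weak duality finishes the proof.

Section II formulates the problem. Section III states the main theorem, and Section IV applies it to shaping constraints. Section V compares the proof with the original, and Section VI concludes. The proofs are in the Appendix.

*Notation:* For Hermitian matrices, $\boldsymbol A\bullet\boldsymbol B=\mathrm{tr}(\boldsymbol{AB})$, and $\succeq$, $\succ$ denote the semidefinite order. "Semidefinite" without qualification allows either sign. Vector inequalities are entrywise. The optimal value of a problem is $v(\cdot)$, and a problem is *solvable* if this value is attained.

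## II. Problem Formulation

### A. Downlink Beamforming and Its SDP Relaxation

Let $\boldsymbol w_l\in\mathbb C^K$ be the beamformer of user $l\in\{1,\dots,L\}$. Given channel correlation matrices $\boldsymbol R_{ml}\succeq\boldsymbol 0$, noise powers $\sigma_m^2>0$, and SINR targets $\rho_m>0$, one minimizes $\sum_l\|\boldsymbol w_l\|^2$ subject to

$$\boldsymbol w_m^H\boldsymbol R_{mm}\boldsymbol w_m-\rho_m\sum_{l\ne m}\boldsymbol w_l^H\boldsymbol R_{ml}\boldsymbol w_l\ge\rho_m\sigma_m^2,\quad m=1,\dots,L.\tag{1}$$

There may also be $I\ge0$ groups of individual shaping constraints, specified by Hermitian matrices $\boldsymbol D_{il}$ and sets $\mathcal E_i\subseteq\{1,\dots,L\}$. They require $\boldsymbol w_l\boldsymbol w_l^H$ to lie in the closed convex cone

$$\mathcal K_l=\{\boldsymbol W\succeq\boldsymbol 0:\ \boldsymbol D_{il}\bullet\boldsymbol W\ge0\text{ for }i=1,\dots,I,\text{ with equality if }l\in\mathcal E_i\}.\tag{2}$$

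Replacing $\boldsymbol w_l\boldsymbol w_l^H$ by a matrix $\boldsymbol X_l$ of arbitrary rank gives an instance of

$$(\mathrm P)\ \begin{cases}\text{minimize}&\sum_l\boldsymbol C_l\bullet\boldsymbol X_l\\ \text{subject to}&\sum_l\boldsymbol A_{ml}\bullet\boldsymbol X_l\trianglerighteq_m b_m,\quad m=1,\dots,L,\\ &\boldsymbol X_l\in\mathcal K_l,\quad l=1,\dots,L,\end{cases}\tag{3}$$

with Hermitian data and $\trianglerighteq_m\in\{\ge,=\}$. Throughout, we assume

$$\boldsymbol A_{ml}\preceq\boldsymbol 0\ \ (m\ne l),\qquad b_m>0,\qquad\boldsymbol C_l\succ\boldsymbol 0.\tag{4}$$

These are conditions (32)–(34) of [4], and the beamforming problem satisfies them. Problem (P) is called (P2) in [4], and (P1) when $I=0$.

### B. The Dual Problem

Put

$$\boldsymbol H_l(\boldsymbol y)=\boldsymbol C_l-\sum_m y_m\boldsymbol A_{ml},\qquad\mathcal S_l=\Big\{\sum_i z_i\boldsymbol D_{il}:\ z_i\in\mathbb R,\ z_i\ge0\text{ if }l\notin\mathcal E_i\Big\}.\tag{5}$$

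A matrix $\boldsymbol W\succeq\boldsymbol 0$ lies in $\mathcal K_l$ exactly when $\boldsymbol S\bullet\boldsymbol W\ge0$ for all $\boldsymbol S\in\mathcal S_l$. If $I=0$, then $\mathcal S_l=\{\boldsymbol 0\}$. The dual of (P) is

$$(\mathrm D)\ \begin{cases}\text{maximize}&\boldsymbol b^T\boldsymbol y\\ \text{subject to}&\boldsymbol Z_l=\boldsymbol H_l(\boldsymbol y)-\boldsymbol S_l\succeq\boldsymbol 0,\quad\boldsymbol S_l\in\mathcal S_l,\quad l=1,\dots,L,\\ &y_m\ge0\text{ whenever }\trianglerighteq_m\text{ is }\ge.\end{cases}\tag{6}$$

Every feasible point of (D) satisfies

$$\boldsymbol H_l(\boldsymbol y)\bullet\boldsymbol W\ge0\quad\text{for all }\boldsymbol W\in\mathcal K_l\text{ and all }l,\tag{7}$$

because $\boldsymbol H_l(\boldsymbol y)=\boldsymbol Z_l+\boldsymbol S_l$. For a feasible point of (P), this gives weak duality in the form

$$\sum_l\boldsymbol C_l\bullet\boldsymbol X_l-\boldsymbol b^T\boldsymbol y\ \ge\ \sum_l\boldsymbol H_l(\boldsymbol y)\bullet\boldsymbol X_l\ \ge\ 0.\tag{8}$$

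## III. Solutions of the Separable SDP Via Linear Programming

### A. Tight Matrices and the Main Theorem

Let $\boldsymbol y^\star$ belong to an optimal solution of (D). Call $\boldsymbol W$ *tight for block $l$* if

$$\boldsymbol W\in\mathcal K_l,\qquad\boldsymbol W\ne\boldsymbol 0,\qquad\boldsymbol H_l(\boldsymbol y^\star)\bullet\boldsymbol W=0.$$

Suppose that tight matrices $\boldsymbol W_{l1},\dots,\boldsymbol W_{lP_l}$, with $P_l\ge1$, are given for each block. Define a matrix $\boldsymbol A$ with $L$ rows, and a vector $\boldsymbol c$, by

$$[\boldsymbol A]_{m,(l,k)}=\boldsymbol A_{ml}\bullet\boldsymbol W_{lk},\qquad c_{lk}=\boldsymbol C_l\bullet\boldsymbol W_{lk}.\tag{9}$$

Tightness and (4) give

$$\boldsymbol A^T\boldsymbol y^\star=\boldsymbol c>\boldsymbol 0,\qquad\text{column }(l,k)\text{ of }\boldsymbol A\text{ is nonpositive outside row }l.\tag{10}$$

The associated linear programs are

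$$(\mathrm{LP})\quad\text{minimize }\boldsymbol b^T\boldsymbol y\ \text{ subject to }\boldsymbol A^T\boldsymbol y\ge\boldsymbol c,\ \boldsymbol y\ge\boldsymbol 0,\tag{11}$$

$$(\mathrm{DLP})\quad\text{maximize }\boldsymbol c^T\boldsymbol x\ \text{ subject to }\boldsymbol A\boldsymbol x\le\boldsymbol b,\ \boldsymbol x\ge\boldsymbol 0.\tag{12}$$

For $\boldsymbol W_{lk}=\boldsymbol u_{lk}\boldsymbol u_{lk}^H$, these are the LPs of [4].

*Theorem 3.1:* Assume (4), and let $\boldsymbol y^\star$ belong to an optimal solution of (D). Then $\boldsymbol y^\star\ge\boldsymbol 0$, and every block has a tight matrix. For any choice of tight matrices as above, (DLP) is solvable, and each of its optimal solutions $\boldsymbol x^\star$ has the following properties:

(i) $\boldsymbol A\boldsymbol x^\star=\boldsymbol b$;

(ii) for each $l$, some $x^\star_{lk}$ is positive;

(iii) if every $P_l=1$, then $\boldsymbol A$ is invertible and $\boldsymbol x^\star=\boldsymbol A^{-1}\boldsymbol b$;

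(iv) the matrices $\boldsymbol X_l=\sum_kx^\star_{lk}\boldsymbol W_{lk}$ are optimal for (P), $\boldsymbol y^\star$ is optimal for (LP), and

$$v(\mathrm D)=v(\mathrm{LP})=v(\mathrm{DLP})=v(\mathrm P).$$

*Proof:* Given in Appendix A. ■

### B. Rank-One Solutions and Rank Profiles

Let $I=0$. Then $\boldsymbol H_l(\boldsymbol y^\star)=\boldsymbol Z_l^\star\succeq\boldsymbol 0$, so $\boldsymbol u\boldsymbol u^H$ is tight exactly when $\boldsymbol u$ is a nonzero vector in $\mathrm{Null}(\boldsymbol Z_l^\star)$.

With one such vector per block, items (i)–(iv) give the four items of [4, Th. 4.4]. With $P_l$ such vectors in block $l$, items (i), (ii), and (iv) give [4, Th. 4.5], and the resulting optimum satisfies $1\le\mathrm{rank}(\boldsymbol X_l)\le P_l$. The vectors need not be normalized or orthogonal.

## IV. Separable SDP With Individual Shaping Constraints

### A. Semidefinite and Indefinite Shaping Constraints

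Theorem 3.1 already allows arbitrary $\boldsymbol D_{il}$, so it remains only to find tight matrices of rank one. For indefinite constraints, the selection rule of [4] refers to the following decomposition of Huang and Zhang.

*Lemma 4.1 [7]:* Let $\boldsymbol X\succeq\boldsymbol 0$ have rank $R\ge1$, and let $\boldsymbol D_1,\boldsymbol D_2$ be Hermitian. There are complex vectors $\boldsymbol v_1,\dots,\boldsymbol v_R$ with

$$\boldsymbol X=\sum_{r=1}^R\boldsymbol v_r\boldsymbol v_r^H,\qquad\boldsymbol v_r^H\boldsymbol D_i\boldsymbol v_r=\frac{\boldsymbol D_i\bullet\boldsymbol X}{R}\quad(i=1,2;\ r=1,\dots,R).\tag{13}$$

*Proof:* Given in Appendix B. ■

We include this proof for completeness and claim no novelty for it. Its device of diagonalizing one form and averaging the other is the complex version of one used in [12].

*Theorem 4.2:* Under the hypotheses of Theorem 3.1, let $(\boldsymbol X_1^\star,\dots,\boldsymbol X_L^\star)$ be optimal for (P). Then every $\boldsymbol X_l^\star\ne\boldsymbol 0$. Suppose that, for each $l$, one of the following holds:

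(a) every $\boldsymbol D_{il}$ is semidefinite, and $\boldsymbol u_l$ is any nonzero vector in $\mathrm{Range}(\boldsymbol X_l^\star)$;

(b) $\boldsymbol D_{il}$ is semidefinite for $i\ge3$, and $\boldsymbol u_l$ is any vector in any decomposition (13) of $\boldsymbol X_l^\star$ with respect to $\boldsymbol D_{1l},\boldsymbol D_{2l}$ (an absent matrix is taken to be zero).

Then $\boldsymbol u_l\boldsymbol u_l^H$ is tight for block $l$. Hence all conclusions of Theorem 3.1 hold with $P_l=1$ and $\boldsymbol W_{l1}=\boldsymbol u_l\boldsymbol u_l^H$.

*Proof:* Given in Appendix C. ■

Cases (a) and (b) give Theorems 5.2 and 5.4 of [4], respectively.

*Remark:* The first item of those two theorems, which includes feasibility of $\boldsymbol y^\star$ for (LP), does not repeat the condition $\boldsymbol C_l\succ\boldsymbol 0$. That condition is a standing assumption of [4, Sec. V], and it cannot simply be omitted. Take $L=I=1$, $K=3$, $b_1=1$, $\mathcal E_1=\{1\}$, and, with standard basis vectors $\boldsymbol e_k$,

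$$\boldsymbol C_1=\boldsymbol e_1\boldsymbol e_1^T,\qquad\boldsymbol A_{11}=\boldsymbol e_1\boldsymbol e_1^T+\boldsymbol e_2\boldsymbol e_3^T+\boldsymbol e_3\boldsymbol e_2^T,\qquad\boldsymbol D_{11}=\boldsymbol e_3\boldsymbol e_3^T.$$

Then $\boldsymbol X_1^\star=\boldsymbol e_1\boldsymbol e_1^T$ and $y^\star=0$ are optimal, while the LP formed from $\boldsymbol u_1=\boldsymbol e_1$ requires $y\ge1$.

### B. Recovery Without Dual Solvability

Even under (4), one null-shaping constraint can make (D) unsolvable. Take $L=I=1$, $K=2$, $b_1=1$, $\mathcal E_1=\{1\}$, $\boldsymbol C_1=\boldsymbol I$, $\boldsymbol D_{11}=\mathrm{diag}(0,1)$, and let $\boldsymbol A_{11}$ be the all-ones matrix. Then $\mathrm{diag}(1,0)$ solves (P), and

$$\boldsymbol Z_1=\begin{bmatrix}1-y&-y\\-y&1-y-z\end{bmatrix}$$

is positive semidefinite for some $z$ exactly when $y<1$. The dual supremum is not attained, so the theorems above do not apply. A small change in the proof covers such cases.

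*Proposition 4.3:* Assume (4) and that (P) is feasible. Then $\boldsymbol b^T\boldsymbol y$ attains its maximum on

$$\mathcal Y=\{\boldsymbol y\ge\boldsymbol 0:\ (7)\text{ holds}\}.$$

Theorems 3.1 and 4.2 remain true with $\boldsymbol y^\star$ taken to be any such maximizer, whether or not (D) is solvable.

*Proof:* Given in Appendix D. ■

The resulting procedure is that of [4, Algs. 4 and 5], now justified without a dual solution.

> **Algorithm 1: Rank-One Recovery**
>
> **Input:** a feasible instance of (P) satisfying (4), with $\boldsymbol D_{il}$ semidefinite for $i\ge3$.
>
> **Output:** an optimal solution whose components all have rank one.
>
> 1. Compute any optimal solution of (P).
> 2. Select $\boldsymbol u_1,\dots,\boldsymbol u_L$ as in Theorem 4.2.
> 3. Solve $\boldsymbol A\boldsymbol x=\boldsymbol b$, where $[\boldsymbol A]_{ml}=\boldsymbol u_l^H\boldsymbol A_{ml}\boldsymbol u_l$.
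> 4. Return $x_l\boldsymbol u_l\boldsymbol u_l^H$, $l=1,\dots,L$.

## V. Summary of the Simplifications

Table I lists what each part of the argument relies on.

**TABLE I. Ingredients of the Two Proofs**

| Conclusion | In [4] | In this paper |
|---|---|---|
| Directions exist | SDP strong duality and complementarity | Raise one $y_l$ (and separate, if $I>0$) |
| (DLP) is solvable | LP strong duality | Compactness |
| $\boldsymbol A\boldsymbol x^\star=\boldsymbol b$ | Positivity of (LP) points and LP complementarity | Raise one $x_{lk}$ |
| $\boldsymbol A$ is invertible | Ratio argument, then perturbation | The previous row holds for every $\boldsymbol b>\boldsymbol 0$ |
| $v(\mathrm P)=v(\mathrm D)$ | Quoted | Follows from the construction |
| Rank profiles | Separate proof | Same proof |
| Shaping constraints | Two proofs, with [7] quoted | One splitting argument, with Lemma 4.1 proved |

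The only result quoted from convex analysis is the separation theorem [13, Sec. 2.5.1]: if $\mathcal U,\mathcal V$ are nonempty disjoint convex subsets of a finite-dimensional real vector space, some nonzero linear functional $f$ satisfies $f(u)\le f(v)$ for all $u\in\mathcal U$, $v\in\mathcal V$. It is applied to one block at a time, and it is not needed for [4, Ths. 4.4 and 4.5].

## VI. Conclusion

Under the sign conditions (4), raising a variable $y_l$ of the dual SDP, or a variable $x_{lk}$ of the recovery LP, improves the objective and can violate only the $l$th constraint. At an optimum all $L$ constraints are therefore active, and weak duality gives the recovery theorem of Huang and Palomar. The same argument covers rank profiles. Combined with a splitting of the primal solution, it covers individual shaping constraints with at most two indefinite groups, and it extends to feasible problems whose dual optimum is not attained.

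## Appendix

### A. Proof of Theorem 3.1

By (4), raising $y_m$ increases $\boldsymbol b^T\boldsymbol y$ and adds a positive semidefinite matrix to every $\boldsymbol H_l(\boldsymbol y)$ with $l\ne m$.

*Step 1: $\boldsymbol y^\star\ge\boldsymbol 0$.* Let $\mathcal N=\{m:y_m^\star<0\}$. For each $m\in\mathcal N$, reset $y_m$ and $\boldsymbol S_m$ to zero. Blocks $l\notin\mathcal N$ stay feasible, since only multipliers of other blocks were raised. For $l\in\mathcal N$, the new slack is $\boldsymbol C_l-\sum_{m\notin\mathcal N}y_m^\star\boldsymbol A_{ml}\succ\boldsymbol 0$. The objective has increased unless $\mathcal N$ is empty, so $\mathcal N$ is empty.

*Step 2: Tight matrices exist.* Fix $l$ and put $\boldsymbol H=\boldsymbol H_l(\boldsymbol y^\star)$. No $\boldsymbol S\in\mathcal S_l$ makes $\boldsymbol H-\boldsymbol S\succ\boldsymbol 0$, for otherwise we could take $\boldsymbol S_l=\boldsymbol S$ and raise $y_l^\star$ slightly. If $I=0$, this says that $\boldsymbol Z_l^\star$ has a null vector $\boldsymbol u\ne\boldsymbol 0$, and $\boldsymbol u\boldsymbol u^H$ is tight.

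If $I>0$, separation gives a Hermitian $\boldsymbol W\ne\boldsymbol 0$ with

$$(\boldsymbol H-\boldsymbol S)\bullet\boldsymbol W\le\boldsymbol Q\bullet\boldsymbol W\qquad\text{for all }\boldsymbol S\in\mathcal S_l,\ \boldsymbol Q\succ\boldsymbol 0.\tag{14}$$

Scaling up $\boldsymbol Q$, or $\boldsymbol S$, shows that $\boldsymbol Q\bullet\boldsymbol W\ge0$ and $\boldsymbol S\bullet\boldsymbol W\ge0$ for all of them. Thus $\boldsymbol W\in\mathcal K_l$. Taking $\boldsymbol S=\boldsymbol 0$ and $\boldsymbol Q\to\boldsymbol 0$ gives $\boldsymbol H\bullet\boldsymbol W\le0$. By (7), $\boldsymbol W$ is tight.

*Step 3: Items (i)–(iii).* The feasible set of (DLP) contains $\boldsymbol 0$. It is compact, because $\boldsymbol c>\boldsymbol 0$ and its points satisfy

$$\boldsymbol c^T\boldsymbol x=\boldsymbol y^{\star T}\boldsymbol A\boldsymbol x\le\boldsymbol y^{\star T}\boldsymbol b.$$

So (DLP) is solvable. Let $\boldsymbol x^\star$ be any maximizer. If row $l$ were slack, we could raise $x_{l1}^\star$ slightly: by (10), the objective would increase and no other row would. This proves (i).

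Item (ii) follows because $b_l>0$ and only the columns of block $l$ can be positive in row $l$.

With $\boldsymbol A,\boldsymbol c,\boldsymbol y^\star$ held fixed, the proof of (i) works for every positive vector in place of $\boldsymbol b$. The range of $\boldsymbol A$ therefore contains all positive vectors, so it is $\mathbb R^L$. For square $\boldsymbol A$, this proves (iii).

*Step 4: Item (iv).* By (i), the matrices $\boldsymbol X_l=\sum_kx_{lk}^\star\boldsymbol W_{lk}\in\mathcal K_l$ are feasible for (P). Their cost is

$$\boldsymbol c^T\boldsymbol x^\star=\boldsymbol y^{\star T}\boldsymbol A\boldsymbol x^\star=\boldsymbol b^T\boldsymbol y^\star,$$

so they are optimal by (8). Finally, $\boldsymbol y^\star$ is feasible for (LP), and every feasible $\boldsymbol y$ satisfies $\boldsymbol b^T\boldsymbol y=\boldsymbol y^T\boldsymbol A\boldsymbol x^\star\ge\boldsymbol c^T\boldsymbol x^\star$. All four optimal values thus equal $\boldsymbol b^T\boldsymbol y^\star$. ■

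### B. Proof of Lemma 4.1

Write $\boldsymbol X=\boldsymbol V\boldsymbol V^H$, where $\boldsymbol V$ has $R$ columns. After multiplying $\boldsymbol V$ on the right by a unitary matrix, we may assume that $\boldsymbol V^H\boldsymbol D_1\boldsymbol V$ is diagonal.

Let $\boldsymbol v=\boldsymbol V\boldsymbol\xi$, with $\boldsymbol\xi$ on the torus $|\xi_1|=\dots=|\xi_R|=R^{-1/2}$. Then $\boldsymbol v^H\boldsymbol D_1\boldsymbol v=\boldsymbol D_1\bullet\boldsymbol X/R$ for every $\boldsymbol\xi$. Under independent uniform phases, $\boldsymbol v^H\boldsymbol D_2\boldsymbol v$ has mean $\boldsymbol D_2\bullet\boldsymbol X/R$. It attains this value at some $\boldsymbol\xi$, since the torus is connected.

For that $\boldsymbol\xi$, the remainder $\boldsymbol X-\boldsymbol v\boldsymbol v^H=\boldsymbol V(\boldsymbol I-\boldsymbol\xi\boldsymbol\xi^H)\boldsymbol V^H$ is positive semidefinite of rank $R-1$. Its inner product with $\boldsymbol D_i$ is $(R-1)\boldsymbol D_i\bullet\boldsymbol X/R$. Induction on $R$ completes the proof. ■

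### C. Proof of Theorem 4.2

By (4), the $l$th constraint of (P) forces $\boldsymbol X_l^\star\ne\boldsymbol 0$. Since $v(\mathrm P)=\boldsymbol b^T\boldsymbol y^\star$, inequalities (7) and (8) give $\boldsymbol H_l(\boldsymbol y^\star)\bullet\boldsymbol X_l^\star=0$. Split

$$\boldsymbol X_l^\star=\boldsymbol W+\boldsymbol W',\qquad\boldsymbol W=\varepsilon\,\boldsymbol u_l\boldsymbol u_l^H,\qquad\boldsymbol W'\succeq\boldsymbol 0,$$

using a sufficiently small $\varepsilon>0$ in case (a) and $\varepsilon=1$ in case (b). In case (b), $\boldsymbol u_l\ne\boldsymbol 0$ because a matrix of rank $R$ needs all $R$ terms of (13).

For each $i$, the numbers $\boldsymbol D_{il}\bullet\boldsymbol W$ and $\boldsymbol D_{il}\bullet\boldsymbol W'$ do not have opposite signs. Indeed, either $\boldsymbol D_{il}$ is semidefinite, or they are the fractions $1/R$ and $1-1/R$ of their sum. So both are nonnegative if their sum is, and both vanish if their sum does. Hence $\boldsymbol W,\boldsymbol W'\in\mathcal K_l$.

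By (7), $\boldsymbol H_l(\boldsymbol y^\star)\bullet\boldsymbol W$ and $\boldsymbol H_l(\boldsymbol y^\star)\bullet\boldsymbol W'$ are nonnegative. Their sum is zero, so $\boldsymbol u_l\boldsymbol u_l^H$ is tight. ■

### D. Proof of Proposition 4.3

Inequality (8) holds for every $\boldsymbol y\in\mathcal Y$. Since (P) is feasible and $\boldsymbol b>\boldsymbol 0$, the set $\mathcal Y$ is bounded. It is also closed and contains $\boldsymbol 0$, so a maximizer $\boldsymbol y^\star$ exists.

If block $l$ had no tight matrix, $\boldsymbol H_l(\boldsymbol y^\star)\bullet\boldsymbol W$ would be positive on the compact set $\{\boldsymbol W\in\mathcal K_l:\mathrm{tr}\,\boldsymbol W=1\}$. We could then raise $y_l^\star$ slightly within $\mathcal Y$, a contradiction. This replaces Steps 1 and 2. Steps 3 and 4 and Appendix C apply unchanged and give every conclusion except $v(\mathrm D)=\boldsymbol b^T\boldsymbol y^\star$.

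For that equality, let $0<t<1$. The matrix

$$\boldsymbol H=\boldsymbol H_l(t\boldsymbol y^\star)=(1-t)\boldsymbol C_l+t\boldsymbol H_l(\boldsymbol y^\star)$$

satisfies $\boldsymbol H\bullet\boldsymbol W>0$ for all nonzero $\boldsymbol W\in\mathcal K_l$. Some $\boldsymbol S_l\in\mathcal S_l$ must then make $\boldsymbol H-\boldsymbol S_l\succ\boldsymbol 0$, since otherwise (14) would produce such a $\boldsymbol W$ with $\boldsymbol H\bullet\boldsymbol W\le0$. Thus $t\boldsymbol y^\star$ extends to a feasible point of (D), and

$$t\,\boldsymbol b^T\boldsymbol y^\star\le v(\mathrm D)\le v(\mathrm P)=\boldsymbol b^T\boldsymbol y^\star.$$

Letting $t\to1$ finishes the proof. ■
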